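\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathcal R}
\newcommand{\Gs}{\widehat G_{\rm seq}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\allowdisplaybreaks

\title{Sequential U-Statistics for Minimax-Optimal\\ Group Size Selection in LLM Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best group size for group relative policy optimization (GRPO) depends on a variance ratio whose denominator $c_1$ is small. \citet{gong} estimate this ratio from $n$ pilot completions divided equally among prompts. With the best division, the worst-case excess gradient mean squared error of their pessimistic estimator is of order $n^{-1/3}$. We show that no estimator can do better with equal groups. We then construct a sequential pilot, in which a U-statistic decides when to abandon each prompt. With the same budget, its excess error is at most a constant times $\min\{\sqrt{\log n/n},\,\log(e/c_1)/(n\sqrt{c_1})\}$. This bound is non-asymptotic, does not depend on the parameter dimension, and improves on the pessimistic estimator by a power of $n$ in each of its three regimes. Lower bounds over all sequential pilots show that the rate is optimal, including the logarithms. When $\log n/n\ll c_1\ll1$, our estimator also attains the optimal leading constant, $1/\sqrt{8\pi e}$.
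\end{abstract}

\section{Introduction}\label{sec:intro}
Large language models (LLMs) are commonly taught to reason by reinforcement learning, and much of the cost of such training lies in generating completions. Group relative policy optimization \citep[GRPO,][]{shao} divides the completions of each iteration into groups, one group per prompt. \citet{zhou} observed that the resulting policy gradient is a U-statistic. The group size that minimises its mean squared error (MSE) is then determined by the ratio of a within-prompt variance component $c_3$ to a between-prompt component $c_1$.

\citet{gong} estimate this ratio from a pilot study of $b$ prompts with $g$ completions each. We call such a pilot \emph{balanced}. The difficulty is that $c_1$ can be hundreds of times smaller than $c_3$. Their main result, Theorem~3 of their paper, gives the excess gradient MSE of a pessimistic estimator, and is to our knowledge the best guarantee available. They leave the design of the pilot open, and suggest learning a common group size $g\asymp c_1^{-1/2}$ for a given budget $n=bg$.

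This paper solves the design problem. The solution is not balanced. A small $c_1$ may come from a few prompts whose gradients are far from the average, or from many prompts whose gradients are slightly off. The first case calls for many prompts and the second for large groups, so no common $g$ suits both. Our pilot generates completions one at a time and drops prompts at random, in such a way that the probability of keeping a prompt to the end is an exact affine function of its squared gradient deviation. Estimating $c_1$ then amounts to counting rare events, and the average prompt costs only about $\log(1/c_1)$ completions.

\begin{table}[t]
\centering
\caption{Worst-case excess gradient MSE with $n$ pilot completions, up to constants. The middle column is a lower bound for every estimator and every $g$ (Theorem~\ref{thm:balanced}). The last column is attained by one procedure that does not know $c_1$ (Theorem~\ref{thm:main}) and cannot be improved (Theorem~\ref{thm:lower}).}\label{tab:rates}
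\medskip
\begin{tabular}{@{}lcc@{}}
\toprule
Size of $c_1$ & Balanced pilots & Sequential pilot\\
\midrule
$n^{-2/3}\le c_1\ll1$ & $1/(nc_1)$ & $\log(1/c_1)/(n\sqrt{c_1})$\\
$\log n/n\le c_1\le n^{-2/3}$ & $\sqrt{c_1}$ & $\log(1/c_1)/(n\sqrt{c_1})$\\
unrestricted & $n^{-1/3}$ & $\sqrt{\log n/n}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} summarises the gain. Our guarantee also needs fewer conditions than the theorem it improves. It does not require a bounded parameter dimension, lower bounds on the variances of the pilot estimates, knowledge of their covariance matrix, or polynomial relations between $c_1$ and the sample sizes.

Several earlier ideas are relevant. In nested simulation, \citet{sun} optimise a common inner sample size for estimating the variance of a conditional expectation. \citet{lee} estimate the fraction of rare positive coins by abandoning unpromising coins early, assuming a known gap between the two types. Our problem has no gap, and the unknown scale costs a logarithm, as it does in Levin's work investment strategy \citep{goldreich}. \citet{wang} show that sequential sampling helps for quantiles, trimmed means and maxima of a population of arms. Prompt-dependent allocation has also been used in GRPO, with the aim of improving the training batch itself \citep{nguyen,kim}. Our rule for dropping prompts applies the reverse-time martingale construction of \citet{latuszynski}, as explained in Section~\ref{sec:probe}.

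\section{Background and Problem Setup}\label{sec:setup}
\subsection{Group Size Selection in GRPO}
Fix a policy parameter $\theta\in\mathbb R^d$. A prompt $X$ is drawn from a distribution $\mathcal D$ and a completion $Y$ from $\pi_\theta(\cdot\mid X)$. The completion has reward $Z=r(X,Y)$ and score $S=\nabla_\theta\log\pi_\theta(Y\mid X)$, with $\E(S\mid X)=0$. Write $V(X)=\E(Z\mid X)$, $\bm g(X)=\E(SZ\mid X)$ and $\bm g=\E\,\bm g(X)$. Given $t$ conditionally independent completions of one prompt, the leave-one-out GRPO gradient is
\[
\widehat{\bm g}_t=\frac1{t(t-1)}\sum_{i\ne j}\bm h_{ij},\qquad \bm h_{ij}=\tfrac12(S_i-S_j)(Z_i-Z_j).
\]
Suppose that $N$ training completions are split into groups of size $G$. By Lemma~1 of \citet{gong}, $N$ times the MSE of the averaged gradient is $c_1G+c_2+c_3/(G-1)$, where
\begin{gather*}
c_1=\E\|\bm g(X)-\bm g\|^2,\qquad c_2=\E\|S\{Z-V(X)\}-\bm g(X)\|^2,\\
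c_3=\E\bigl\{\E(\|S\|^2\mid X)\Var(Z\mid X)\bigr\}+\E\|\bm g(X)\|^2 .
\end{gather*}
The minimiser is $G^*=1+\sqrt{c_3/c_1}\ge2$. As in their Theorem~3, we treat group sizes as real numbers and assess an estimator $\widehat G>1$ by its excess MSE,
\begin{equation}\label{eq:risk}
\R(\widehat G)=\E\Delta(\widehat G),\qquad \Delta(G)=c_1(G-1)+\frac{c_3}{G-1}-2\sqrt{c_1c_3}.
\end{equation}

\begin{assumption}[Boundedness]\label{assump}
Almost surely, $\|S\|\le1$ and $0\le Z\le1$. Moreover, $c_3\ge\underline c$ for a fixed $\underline c\in(0,1/4]$.
\end{assumption}

Other known bounds on the score and reward reduce to these by rescaling, which multiplies $c_1,c_2,c_3$ by a common factor. Up to this normalisation, Assumption~\ref{assump} is part of Assumptions~1 and~2 of \citet{gong}. Let $\mathcal P$ be the class of problems, of any dimension, that satisfy it, and let $\mathcal P(c)$ be the subclass with $c\le c_1\le2c$. Throughout, $C$ denotes a positive constant that depends at most on $\underline c$ and may change between occurrences, $c_*>0$ is a sufficiently small universal constant, and
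\[
\gamma=\E(Z_0^2-1)_+=\sqrt{2/(\pi e)},\qquad Z_0\sim N(0,1).
\]

\subsection{From Ratio Estimation to Pilot Design}
A \emph{sequential pilot with budget $n$} takes at most $n$ steps. At each step it either draws a new prompt from $\mathcal D$ or returns to an earlier draw, generates one completion, and records $(S,Z)$. Its decisions, and the final estimate $\widehat G$, may depend on all previous records and on independent randomisation. Prompts are thus seen only through scores and rewards. Balanced pilots, together with all the estimators of \citet{gong}, are special cases.

For a balanced pilot, let $\tau_1^2\asymp(c_1+g^{-2})/b$ be the variance of their unbiased estimator of $c_1$. Under their Assumptions~1--3, which make $b$, $g$ and $1/c_1$ grow as powers of $n$, their Theorem~3 shows that the pessimistic estimator with penalty multiplier $k>0$ satisfies
\begin{equation}\label{eq:source}
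\R(\widehat G_{\rm pes})\asymp\sqrt{\tau_1}\quad\text{if }c_1=O(\tau_1),\qquad
\R(\widehat G_{\rm pes})\sim\frac{(1+k^2)\sqrt{c_3}\,\tau_1^2}{4c_1^{3/2}}\quad\text{if }\frac{c_1}{\tau_1}\to\infty .
\end{equation}
This is the benchmark for our results.

\section{Balanced and Sequential Pilots: Their Trade-Offs}\label{sec:tradeoff}
\subsection{The Limits of Balanced Pilots}
We first show that a better worst-case rate requires a different pilot.

\begin{theorem}[Lower bound for balanced pilots]\label{thm:balanced}
Let $0<c\le c_*$. Every estimator $\widehat G$ based on $b$ prompts with $g$ completions each satisfies, with $n=bg$,
\[
\sup_{\mathcal P(c)}\R(\widehat G)\ge\frac1C\min\Bigl\{\sqrt c,\ \frac{c+g^{-2}}{bc^{3/2}}\Bigr\}\ge\frac1C\min\Bigl\{\sqrt c,\ \frac1{nc}\Bigr\}.
\]
\end{theorem}

The term $c$ in the numerator comes from rare large deviations of $\bm g(X)$, and the term $g^{-2}$ from frequent small ones. When $c_1\gg\tau_1$, the pessimistic estimator is therefore rate-optimal for its own design. Taking $c=n^{-2/3}$ gives the barrier $n^{-1/3}$, which \eqref{eq:source} meets at $g\asymp n^{1/3}$. The barrier remains even if $g$ is chosen with knowledge of $c$.

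\subsection{Probing a Prompt with a U-Statistic}\label{sec:probe}
Fix a \emph{centre} $\bm v\in\mathbb R^d$ with $\|\bm v\|\le1/2$ and an integer \emph{cap} $m\ge24$. From the first $t\ge4$ completions of a prompt, form
\begin{equation}\label{eq:U}
U_t=\frac{(t-4)!}{t!}\sum_{i,j,k,l\text{ distinct}}(\bm h_{ij}-\bm v)^\top(\bm h_{kl}-\bm v),\qquad
Q_t=\frac13\Bigl(U_t+\frac{18}m\Bigr)_+ .
\end{equation}
Given $X$, the U-statistic $U_t$ is unbiased for $\|\bm g(X)-\bm v\|^2$. For $t\ge5$, let $\bar Q_t$ be the average of the $t$ values of $Q_{t-1}$ obtained by leaving out one of the first $t$ completions, and put $\bar Q_4=1$. Algorithm~\ref{alg:probe} compares $Q_t$ with $\bar Q_t$, with the convention $0/0=0$.

\begin{algorithm}[t]
\caption{A probe with centre $\bm v$ and cap $m$.}\label{alg:probe}
\begin{algorithmic}[1]
\State Draw a new prompt and generate three completions.
\For{$t=4,\ldots,m$}
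\State Generate the $t$th completion.
\State With probability $1-Q_t/\bar Q_t$, stop and return $(I,T)=(0,t)$.
\EndFor
\State Return $(I,T)=(1,m)$. We say that the prompt \emph{survives}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Survival probability and cost]\label{lem:probe}
Suppose Assumption~\ref{assump} holds, and let $c(\bm v)=c_1+\|\bm v-\bm g\|^2$. Then $0\le Q_t\le\bar Q_t$, and
\[
3\,\E I=c(\bm v)+\frac{18}m,\qquad 3\,\E T\le\gamma c_2\log m+C\{1+mc(\bm v)\}.
\]
\end{lemma}

The probe is a Bernoulli factory. Its stopping rule is Algorithm~4 of \citet{latuszynski}, with upper envelope $Q_t$ and lower envelope zero before time $m$. The logarithmic cost parallels the $O(1/t)$ tail that \citet[Proposition~10]{nacu} obtain for smooth functions of a single coin. What matters here is the choice of envelope in \eqref{eq:U}. It gives a dimension-free cost whose leading constant turns out to be statistically optimal.

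To see the gain, suppose that $\bm v=\bm g$ and $m\asymp1/c_1$. Then $3I-18/m$ is unbiased for $c_1$ and has variance $O(c_1)$. The product of variance and cost is $O\{c_1\log(1/c_1)\}$. For a balanced pilot, this product is $n\tau_1^2\asymp c_1g+1/g\ge2\sqrt{c_1}$.

\section{The Sequential Estimator}\label{sec:estimator}
Neither $\bm g$ nor $c_1$ is known, so Algorithm~\ref{alg:pilot} first learns a centre and a cap. Its second stage uses inverse binomial sampling \citep{haldane}. To estimate $c_3$, it takes from each probe the statistic
\[
\chi=\tfrac12\|S_3\|^2(Z_1-Z_2)^2+\bm h_{12}^\top\bm h_{34},\qquad \E\chi=c_3,\quad |\chi|\le\tfrac32 .
\]
The floor on the denominator in the last line retains the pessimistic principle of \citet{gong}.

\begin{algorithm}[t]
\caption{Group size selection with a sequential pilot.}\label{alg:pilot}
\begin{algorithmic}[1]
\Require Budget $n\ge500$. Put $M=\lceil n/\log n\rceil$.
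\State \textbf{Stage 1.} Draw $M$ prompts with one completion each. Let $\bm v$ be the average of $S(Z-1/2)$.
\State \textbf{Stage 2.} Run probes with centre $\bm v$ and cap $M$. Stop after the first probe at which four prompts have survived or the stage has used at least $n/4$ completions. Let $K$ be the number of probes and $n_2$ the number of completions used.
\State Set $m=\min\{M,\ 24\lceil K\sqrt{\log(eK)}\rceil\}$ and $s=n-2M-n_2$.
\State \textbf{Stage 3.} Run probes with centre $\bm v$ and cap $m$. Stop after the first probe at which the stage has used at least $s$ completions. Let $\check c_1$ and $\check c_3$ be the averages of $3I-18/m$ and $\chi$ over these probes.
\State Set $a_1=\max(\check c_1,1/M)$ and return $\Gs=1+\sqrt{\max(\check c_3/a_1,1)}$.
\end{algorithmic}
\end{algorithm}

For $n\ge500$ we have $24\le M\le n/6$. Since $n_2\le n/4+M$, it follows that $s\ge n/4$. Stage~3 uses at most $s+M$ completions, so the pilot never exceeds its budget. We first state its accuracy for the two variance components.

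\begin{theorem}[Variance estimation]\label{thm:variance}
Suppose Assumption~\ref{assump} holds, and put $u=c_1+1/M$ and $L=\log(e/u)$.
\begin{enumerate}
\item[(a)] For all $n\ge500$, we have $\E(\check c_1-c_1)^4\le C(uL/n)^2$ and $\E(\check c_3-c_3)^4\le C(L/n)^2$.
\item[(b)] Along any sequence of problems with $c_1\to0$ and $nc_1/\log n\to\infty$,
\[
\E(\check c_1-c_1)^2\le\{\gamma c_2+o(1)\}\frac{c_1\log(1/c_1)}n .
\]
\end{enumerate}
\end{theorem}

Our main result transfers these bounds to group size selection.

\begin{theorem}[Excess MSE of the sequential estimator]\label{thm:main}
Suppose Assumption~\ref{assump} holds.
\begin{enumerate}
\item[(a)] For all $n\ge500$ and all $c_1\ge0$,
\[
\R(\Gs)\le C\min\biggl\{\sqrt{\frac{\log n}n},\ \frac{\log(e/c_1)}{n\sqrt{c_1}}\biggr\}.
\]
\item[(b)] Along any sequence of problems with $c_1\to0$ and $nc_1/\log n\to\infty$,
\[
\R(\Gs)\le\frac{c_2\sqrt{c_3}+o(1)}{\sqrt{8\pi e}}\cdot\frac{\log(1/c_1)}{n\sqrt{c_1}} .
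\]
\end{enumerate}
\end{theorem}

Truncating $\Gs$ at a maximum group size $G_{\max}\ge G^*$ can only reduce its loss. We compare Theorem~\ref{thm:main} with \eqref{eq:source} along any sequence of problems and balanced designs allowed by \citet{gong}, at the same budget $n=bg$.
\begin{enumerate}
\item In their \textbf{regular regime}, where $c_1/\tau_1\to\infty$, we have $\tau_1^2\gtrsim\sqrt{c_1}/n$. Hence $\R(\Gs)/\R(\widehat G_{\rm pes})=O\{\sqrt{c_1}\log(1/c_1)\}$.
\item In their \textbf{weak signal} and \textbf{weak identification} regimes, where $c_1=O(\tau_1)$, we have $\tau_1\gtrsim\sqrt b/n$. Hence $\R(\Gs)/\R(\widehat G_{\rm pes})=O(b^{-1/4}\sqrt{\log n})$.
\end{enumerate}
Both ratios vanish as a power of $n$. The improvement therefore holds along every such sequence, and not only in the worst case. The last theorem shows that no pilot can improve on Theorem~\ref{thm:main} in the minimax sense.

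\begin{theorem}[Optimality among all sequential pilots]\label{thm:lower}
Let $\widehat G$ be any estimator based on any sequential pilot with budget $n$.
\begin{enumerate}
\item[(a)] For $0<c\le c_*$,
\[
\sup_{\mathcal P(c)}\R(\widehat G)\ge\frac1C\min\Bigl\{\sqrt c,\ \frac{\log(1/c)}{n\sqrt c}\Bigr\}.
\]
\item[(b)] If $c\to0$ and $nc/\log n\to\infty$, there are problems in $\mathcal P(c)$, with $c_2,c_3\to1/4$, on which
\[
\R(\widehat G)\ge\frac{c_2\sqrt{c_3}-o(1)}{\sqrt{8\pi e}}\cdot\frac{\log(1/c_1)}{n\sqrt{c_1}} .
\]
\item[(c)] Suppose that $\log n/n\le c_*$ and $\sup_{\mathcal P}\R(\widehat G)\le A\sqrt{\log n/n}$. Then $\sup_{\mathcal P(c)}\R(\widehat G)\ge C_A^{-1}\sqrt{\log n/n}$ for every $0<c\le\log n/n$, where $C_A$ depends only on $A$.
\end{enumerate}
\end{theorem}

Part~(a) with $c=\log n/n$ and Theorem~\ref{thm:main}(a) give the minimax rate over all pilots and estimators,
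\[
\inf_{\widehat G}\sup_{\mathcal P}\R(\widehat G)\asymp\sqrt{\frac{\log n}n}.
\]
Above $\log n/n$, parts~(a) and~(b) apply even to procedures that are told $c$. Below this level, part~(c) shows that a better rate is possible only by giving up the minimax rate.

\section{Discussion}\label{sec:discussion}
We have determined how accurately the GRPO group size can be selected from $n$ completions, and have given a single pilot that attains this accuracy. Some limitations and questions remain.
\begin{enumerate}
\item The results are theoretical. We have not tuned the numerical constants in the algorithms or run experiments, and we make no claim about the budget at which the gain becomes visible. Cost is measured in completions, so the loss of parallel generation is not counted.
\item The lower bounds concern pilots that see prompts only through scores and rewards. A model that predicts $\bm g(X)$ from the text of the prompt, or a small training set that can be enumerated, could give more information.
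\item We identify the optimal constant when $\log n/n\ll c_1\ll1$. At $c_1\asymp\log n/n$, where only a bounded number of prompts survive on average, we determine the order but not the constant.
\item We use the simplified GRPO gradient of \citet{gong}. Reward normalisation and clipping change the loss \eqref{eq:risk} and need a separate analysis.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Gill and Levit(1995)]{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem[Goldreich(2014)]{goldreich} O.~Goldreich. On multiple input problems in property testing. In \emph{APPROX/RANDOM}, 2014.
\bibitem[Gong et~al.(2026)]{gong} S.~Gong, K.~Ye, V.~Chernozhukov, X.~Zhang and C.~Shi. U-statistics-powered LLM reasoning. arXiv:2611.33064, 2026.
\bibitem[Haldane(1945)]{haldane} J.~B.~S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 33:222--225, 1945.
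\bibitem[Kim et~al.(2026)]{kim} W.~Kim, Z.~Yang, J.~N. Yan and J.~Liu. Spend your rollouts where it counts: rollout allocation for group-based RL post-training. arXiv:2605.26606, 2026.
\bibitem[{\L}atuszy\'nski et~al.(2011)]{latuszynski} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos and G.~O. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures and Algorithms}, 38:441--452, 2011.
\bibitem[Lee and Valiant(2021)]{lee} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021. arXiv:1904.09228.
\bibitem[Nacu and Peres(2005)]{nacu} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15:93--115, 2005.
\bibitem[Nguyen et~al.(2026)]{nguyen} H.~T. Nguyen, B.~Nguyen, W.~Ma, Y.~Zhao, R.~She and V.~A. Nguyen. Adaptive rollout allocation for online reinforcement learning with verifiable rewards. arXiv:2602.01601, 2026.
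\bibitem[Robbins and Siegmund(1970)]{robbins} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.
\bibitem[Shao et~al.(2024)]{shao} Z.~Shao, P.~Wang, Q.~Zhu, et~al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
\bibitem[Shepp(1967)]{shepp} L.~A. Shepp. A first passage problem for the Wiener process. \emph{Annals of Mathematical Statistics}, 38:1912--1914, 1967.
\bibitem[Sun et~al.(2011)]{sun} Y.~Sun, D.~W. Apley and J.~Staum. Efficient nested simulation for estimating the variance of a conditional expectation. \emph{Operations Research}, 59:998--1007, 2011.
\bibitem[Wang et~al.(2022)]{wang} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In \emph{NeurIPS}, 2022. arXiv:2211.01743.
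\bibitem[Zhou et~al.(2026)]{zhou} H.~Zhou, K.~Ye, E.~Xu, J.~Zhu, Y.~Yang, S.~Gong and C.~Shi. Demystifying group relative policy optimization: its policy gradient is a U-statistic. arXiv:2603.01162, 2026.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs of the main theorems}

Sections~\ref{app:probe}--\ref{app:main} prove the upper bounds, and Sections~\ref{app:balanced} and~\ref{app:lower} prove the lower bounds. Assumption~\ref{assump} gives $\|\bm h_{ij}\|\le1$ and $\|\bm g(X)\|=\|\E\{S(Z-1/2)\mid X\}\|\le1/2$, as well as $c_1,c_2\le1/4$ and $c_3\le1/2$. We use the Marcinkiewicz--Zygmund inequality in the following form. For independent centred vectors $\bm\xi_i$ and $k\ge2$,
\begin{equation}\label{eq:MZ}
\E\Bigl\|\sum_{i=1}^t\bm\xi_i\Bigr\|^k\le C_k\,t^{k/2-1}\sum_{i=1}^t\E\|\bm\xi_i\|^k .
\end{equation}
The constant does not depend on the dimension: apply the scalar inequality to the inner products with an independent standard Gaussian vector, and average over that vector.

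\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}
\begin{proof}
We may suppose that all $m$ observations $O_i=(S_i,Z_i)$ are generated in advance.

\smallskip\noindent\textbf{(i) Survival probability.}
Each inner product in \eqref{eq:U} lies in $[-9/4,9/4]$. Hence $Q_t\le(9/4+3/4)/3=1$. The average of the same inner products over all $i\ne j$ and $k\ne l$ is $\|\widehat{\bm g}_t-\bm v\|^2\ge0$. Among these quadruples, the fraction with a repeated index is $(4t-6)/\{t(t-1)\}\le4/t$. Therefore $U_t\ge-(4/t)(9/2)=-18/t$, and in particular $3Q_m=U_m+18/m$.

For $t\ge5$, $U_t$ is the average of its leave-one-out versions, so $Q_t\le\bar Q_t$ by convexity. Let $\mathcal E_t$ be generated by $X$, the multiset $\{O_1,\ldots,O_t\}$ and $O_{t+1},\ldots,O_m$. These $\sigma$-fields decrease in $t$, and exchangeability gives $\E(Q_{t-1}\mid\mathcal E_t)=\bar Q_t$. Given the observations, the probe passes steps $4,\ldots,t$ with probability $\Pi_t=\prod_{j=4}^tQ_j/\bar Q_j$. We claim that $\E(\Pi_t\mid\mathcal E_t)=Q_t$. This is clear for $t=4$, and by induction
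\[
\E(\Pi_t\mid\mathcal E_t)=\frac{Q_t}{\bar Q_t}\,\E\{\E(\Pi_{t-1}\mid\mathcal E_{t-1})\mid\mathcal E_t\}=\frac{Q_t}{\bar Q_t}\,\bar Q_t=Q_t .
\]
Since $\E U_m=\E\|\bm g(X)-\bm v\|^2=c(\bm v)$, we obtain $3\E I=3\E Q_m=c(\bm v)+18/m$ and
\begin{equation}\label{eq:ET}
3\E T=12+3\sum_{t=4}^{m-1}\E Q_t\le30+\sum_{t=4}^{m-1}\E(U_t)_+ .
\end{equation}

\noindent\textbf{(ii) Hoeffding decomposition.}
In this step and the next, expectations are conditional on $X$. Put $\bm\mu=\bm g(X)-\bm v$ and
\[
\bm\zeta_i=S_i\{Z_i-V(X)\}-\bm g(X),\qquad \bm\zeta_{ij}=-\tfrac12\bigl[S_i\{Z_j-V(X)\}+S_j\{Z_i-V(X)\}\bigr].
\]
Then $\bm h_{ij}-\bm v=\bm\mu+(\bm\zeta_i+\bm\zeta_j)/2+\bm\zeta_{ij}$. With $\bm A_t=t^{-1/2}\sum_{i\le t}\bm\zeta_i$, this gives
\[
U_t=\|\bm\mu\|^2+2\bm\mu^\top\{\widehat{\bm g}_t-\bm g(X)\}+\frac1{t-1}\Bigl(\|\bm A_t\|^2-\frac1t\sum_{i\le t}\|\bm\zeta_i\|^2\Bigr)+R_t ,
\]
where $R_t$ is twice the average of $\bm\zeta_i^\top\bm\zeta_{kl}$ plus the average of $\bm\zeta_{ij}^\top\bm\zeta_{kl}$, both over distinct indices. Each of these summands is bounded and integrates to zero in each of its observations. Summands with different index sets are thus uncorrelated, so $\E R_t^2\le Ct^{-3}$. Similarly, $\E\|\widehat{\bm g}_t-\bm g(X)\|^2\le C/t$. Let $\sigma_X^2=\E\|\bm\zeta_1\|^2$. The average of the $\|\bm\zeta_i\|^2$ is within $Ct^{-1/2}$ of $\sigma_X^2$ in $L^1$, and hence
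\begin{equation}\label{eq:Uplus}
\E(U_t)_+\le\|\bm\mu\|^2+\frac{C\|\bm\mu\|}{\sqrt t}+\frac{\E(\|\bm A_t\|^2-\sigma_X^2)_+}{t-1}+Ct^{-3/2}.
\end{equation}

\noindent\textbf{(iii) Gaussian comparison.}
We use Lindeberg's replacement argument. Let $\eta=t^{-1/6}$ and $\psi(y)=(y+\sqrt{y^2+\eta^2})/2$. Then $0\le\psi(y)-y_+\le\eta/2$ and $|\psi''|+|\psi'''|\le C\eta^{-2}$. The third derivative of $f(\bm x)=\psi(\|\bm x\|^2-\sigma_X^2)$ in the direction $\bm z$ is $8\psi'''\cdot(\bm x^\top\bm z)^3+12\psi''\cdot(\bm x^\top\bm z)\|\bm z\|^2$. Its absolute value is at most $C\eta^{-2}(1+\|\bm x\|^3)\|\bm z\|^3$.

Replace the $\bm\zeta_i$ one at a time by independent copies of a centred Gaussian vector $\bm\Gamma$ with the same covariance. We have $\E\|\bm\Gamma\|^6\le15\sigma_X^6\le C$, and by \eqref{eq:MZ} all the intermediate normalised sums have bounded third moments. The Taylor terms of order at most two match in expectation, so each replacement changes $\E f$ by at most $C\eta^{-2}t^{-3/2}$. Finally, $\|\bm\Gamma\|^2-\sigma_X^2=\sum_k\lambda_k(N_k^2-1)$ with standard normal $N_k$, $\lambda_k\ge0$ and $\sum_k\lambda_k=\sigma_X^2$. Since the positive part is subadditive,
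\[
\E(\|\bm A_t\|^2-\sigma_X^2)_+\le\E(\|\bm\Gamma\|^2-\sigma_X^2)_++Ct^{-1/6}\le\gamma\sigma_X^2+Ct^{-1/6}.
\]

\noindent\textbf{(iv) Expected cost.}
Averaging over $X$ gives $\E\sigma_X^2=c_2$ and $\E\|\bm\mu\|^2=c(\bm v)$. Summing \eqref{eq:Uplus} in \eqref{eq:ET} therefore yields $3\E T\le\gamma c_2\log m+mc(\bm v)+C\sqrt{mc(\bm v)}+C$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}
The number of probes in a stage depends on their outcomes. The following lemma controls the effect of this dependence.

\begin{alemma}[Averages stopped at a budget]\label{lem:stopped}
Let $(T_i,\xi_i)$ be i.i.d.\ with $1\le T_i\le M$, and let $n/4\le s\le n$. Put $b=\min\{k:T_1+\cdots+T_k\ge s\}$, $\beta=s/\E T_1$ and $\bar\xi_k=k^{-1}\sum_{i\le k}\xi_i$.
\begin{enumerate}
\item[(a)] We have $\E b^{-3}\le C\beta^{-3}$.
\item[(b)] Suppose that $\E\xi_1=0$, $|\xi_1|\le3$ and $\E\xi_1^2\le\sigma^2$, where $\sigma^2\beta$ is at least a positive universal constant. Then
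\[
\E\bar\xi_b^4\le C(\sigma^2/\beta)^2,\qquad \E\bar\xi_b^2\le\{1+C(\log n)^{-1/4}\}\,\sigma^2/\beta .
\]
\end{enumerate}
\end{alemma}

\begin{proof}
\textbf{(a)} Let $\eta=e^{-33}$. The event $\{b\le\eta\beta\}$ says that $\sum_{i\le\eta\beta}T_i/M\ge s/M$. The summands lie in $[0,1]$, and their sum has mean at most $\eta s/M$. As $s/M\ge(\log n)/8$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr(b\le\eta\beta)\le(e\eta)^{s/M}\le n^{-4}.
\end{equation}
Part~(a) follows because $b\ge1$ and $\beta\le n$.

\smallskip\noindent\textbf{(b)} The averages $\bar\xi_k$ form a reverse martingale. With $k_0=\lceil\eta\beta\rceil$, Doob's inequality gives
\[
\E\sup_{k\ge k_0}\bar\xi_k^4\le C\,\E\bar\xi_{k_0}^4\le C\Bigl(\frac{\sigma^4}{k_0^2}+\frac{\sigma^2}{k_0^3}\Bigr)\le C(\sigma^2/\beta)^2 .
\]
By \eqref{eq:chernoff}, the event $\{b\le\eta\beta\}$ adds at most $81n^{-4}$ to $\E\bar\xi_b^4$. This is absorbed because $\sigma^2/\beta\ge1/(C\beta^2)\ge1/(Cn^2)$.

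For the second moment, put $\epsilon=(M/s)^{1/4}\le(2/3)^{1/4}$. The sum of the first $\lfloor(1-\epsilon)\beta\rfloor$ costs has mean at most $(1-\epsilon)s$ and variance at most $sM$. Chebyshev's inequality gives $\Pr\{b\le(1-\epsilon)\beta\}\le\epsilon^2$. By the Cauchy--Schwarz inequality and the fourth-moment bound, this event contributes at most $C\epsilon\sigma^2/\beta$. Wald's identities give $\E b\le(s+M)/\E T_1=(1+\epsilon^4)\beta$ and $\E(\sum_{i\le b}\xi_i)^2\le\sigma^2\E b$. The complementary event therefore contributes at most $(1+\epsilon^4)(1-\epsilon)^{-2}\sigma^2/\beta$. Since $\epsilon\le C(\log n)^{-1/4}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Note that $1\le L\le C\log n$ and $\|\bm v\|\le1/2$. Put $D=\|\bm v-\bm g\|^2$ and $c'=c_1+D$. By Lemma~\ref{lem:probe}, the conditional survival probability in Stage~2 is $q=(c'+18/M)/3\ge u/3$. By \eqref{eq:MZ}, for each fixed $k$,
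\begin{equation}\label{eq:D}
\|D\|_{L^k}\le C_k/M,\qquad \|q\|_{L^k}\le C_ku .
\end{equation}

\noindent\textbf{(i) The cap and the remaining budget.}
We show that
\begin{equation}\label{eq:cap}
\|mq\|_{L^4}\le C\sqrt L,\qquad \Bigl\|\frac1m\Bigr\|_{L^2}\le\frac1M+\frac{Cu}{\sqrt L},\qquad \E\frac ns\le1+\frac C{\log n}+\frac C{Mu}.
\end{equation}
Extend Stage~2 to an infinite sequence of probes. Then $K=\min(K_1,K_2)$, where $K_1$ is the index of the fourth survivor and $K_2$ is the index at which the cost reaches $n/4$. Given $\bm v$, $K_1$ is a sum of four geometric variables with mean $1/q$, so each conditional moment of $qK_1$ is bounded. Since $\log(eK)\le\log(e/q)+qK\le CL(1+qK_1)$, we have $mq\le C\sqrt L(1+qK_1)^{3/2}$. This proves the first bound.

The negative binomial distribution gives
\[
\E(K_1^{-3}\mid\bm v)\le\sum_{k\ge4}\frac{\binom{k-1}3q^4(1-q)^{k-4}}{(k-1)(k-2)(k-3)}=\frac{q^3}6 .
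\]
By Lemma~\ref{lem:probe} and $q\ge6/M$, the conditional mean cost of a Stage~2 probe is at most $C(\log n+Mq)\le Cnq$. Lemma~\ref{lem:stopped}(a) thus gives $\E(K_2^{-3}\mid\bm v)\le Cq^3$. Hence $\E K^{-3}\le Cu^3$ by \eqref{eq:D}. Now $L=\log(eK)+\log\{1/(uK)\}\le\{1+1/(uK)\}\log(eK)$, so
\[
\frac1{m^2}\le\frac1{M^2}+\frac1{K^2\log(eK)}\le\frac1{M^2}+\frac1L\Bigl(\frac1{K^2}+\frac1{uK^3}\Bigr).
\]
Taking expectations proves the second bound. Finally, Wald's identity gives $\E(n_2\mid\bm v)\le C(\log n+Mq)\cdot4/q\le C(u^{-1}\log n+M)$. The third bound follows from $n/s\le1+4(2M+n_2)/n$.

\smallskip\noindent\textbf{(ii) The conditional variance in Stage 3.}
Condition on Stages~1 and~2. Let $\bar T$ be the mean cost of a Stage~3 probe and $\beta=s/\bar T$. By Lemma~\ref{lem:probe}, $\xi=3I-18/m-c'$ is centred and bounded by $3$, with variance at most $\sigma^2:=3(c'+18/m)$. Since $\bar T\le C(1+mc')\log n$, we have $\sigma^2\beta\ge s/(Cm\log n)\ge1/C$. Thus Lemma~\ref{lem:stopped}(b) applies to $\check c_1-c'$.

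Using $\log m\le L+mu$ in Lemma~\ref{lem:probe}, we get
\begin{equation}\label{eq:Tbar}
3\bar T\le\gamma c_2L+C(1+mq).
\end{equation}
Since $c'\le3q$, it follows that
\[
\frac{\sigma^2}\beta=\frac{(c'+18/m)\,3\bar T}s\le\frac{\gamma c_2c_1L+\rho}s,\qquad \rho=C\Bigl(DL+q+mq^2+\frac Lm\Bigr).
\]
By \eqref{eq:D} and \eqref{eq:cap}, $\|\rho\|_{L^2}\le C(L/M+u\sqrt L)$. Together with $s\ge n/4$ and the last bound in \eqref{eq:cap}, this yields
\begin{equation}\label{eq:condvar}
\E\Bigl(\frac{\sigma^2}\beta\Bigr)^2\le C\Bigl(\frac{uL}n\Bigr)^2,\qquad
\E\frac{\sigma^2}\beta\le\frac{\gamma c_2c_1L+C(L/M+u\sqrt L)}n .
\end{equation}

\noindent\textbf{(iii) Conclusion.}
We have $\check c_1-c_1=(\check c_1-c')+D$. To compare $D$ with the first term, put $y=Mu\in[1,M]$. Treating $y\le\sqrt M$ and $y>\sqrt M$ separately, and using $M\ge\sqrt n$, we find
\[
\frac{uL/n}{M^{-2}}\ge\frac{y\log(eM/y)}{\log n}\ge\min\Bigl(\frac y4,\frac{\sqrt M}{\log n}\Bigr).
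\]
By \eqref{eq:D}, $\|D\|_{L^4}^2$ is therefore always $O(uL/n)$, and it is $o(uL/n)$ when $Mu\to\infty$. The first claim in~(a) now follows from Lemma~\ref{lem:stopped}(b) and \eqref{eq:condvar}. Under the conditions of~(b), we have $Mu\to\infty$, $u\sim c_1$ and $L\sim\log(1/c_1)\to\infty$. The same two results and Minkowski's inequality then prove~(b).

For $\check c_3$, apply Lemma~\ref{lem:stopped}(b) to $\xi=\chi-c_3$ with $\sigma^2=9$, noting that $\beta\ge s/M\ge1$. By \eqref{eq:cap} and \eqref{eq:Tbar}, we obtain $\E(\check c_3-c_3)^4\le C\E\beta^{-2}\le C(L/n)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Fix $0<\epsilon\le1/4$ and put $e_3=|\check c_3/c_3-1|$. We always have $1\le\Gs-1\le\sqrt{3M/2}$, so $\Delta(\Gs)\le C\sqrt n$. By Theorem~\ref{thm:variance}(a) and Markov's inequality,
\begin{equation}\label{eq:bad3}
\E\{\Delta(\Gs)\mathbf 1(e_3>\epsilon)\}\le C\epsilon^{-4}L^2n^{-3/2}\le C\epsilon^{-4}n^{-5/4}.
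\end{equation}
On $\{e_3\le\epsilon\}$ we also have $\Gs-1\ge\sqrt{3c_3/(4a_1)}$, and hence
\begin{equation}\label{eq:crude}
\Delta(\Gs)\le C(c_1\sqrt M+\sqrt{a_1}).
\end{equation}
The second term in the minimum in part~(a) decreases in $c_1$, and it has the order of the first term at $c_1=1/M$. It suffices to prove the first bound for $c_1\le1/M$ and the second for $c_1>1/M$.

\smallskip\noindent\textbf{(i) The case $c_1\le1/M$.}
Here $uL/n\le C/M^2$, so $\E a_1\le C/M$ by Theorem~\ref{thm:variance}(a). With $\epsilon=1/4$, \eqref{eq:bad3} and \eqref{eq:crude} give $\R(\Gs)\le C/\sqrt M\le C\sqrt{\log n/n}$.

\smallskip\noindent\textbf{(ii) The case $c_1>1/M$.}
Put $e_1=|a_1/c_1-1|$ and $\lambda=nc_1/\log(e/c_1)$, so that $1\le Mc_1\le C\lambda$. The floor can only move $\check c_1$ towards $c_1$. Theorem~\ref{thm:variance}(a) therefore gives $\E e_1^4\le C\lambda^{-2}$ and $\E e_3^2\le Cc_1/\lambda$.

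On $\{e_3\le\epsilon<e_1\}$, the right-hand side of \eqref{eq:crude} is at most $C\sqrt{c_1\lambda}\,(e_1/\epsilon)^4$. This event contributes at most $C\epsilon^{-4}\sqrt{c_1}\,\lambda^{-3/2}$ to the risk.

On $\{e_1,e_3\le\epsilon\}$, define $r>0$ by $r^2=(\check c_3/c_3)/(a_1/c_1)$, so that $|r^2-1|\le(e_1+e_3)/(1-\epsilon)$. Since $\Delta$ is convex with minimum at $G^*\ge2$, the truncation at $2$ does not increase the loss. Thus
\[
\Delta(\Gs)\le\sqrt{c_1c_3}\,\frac{(r^2-1)^2}{r(r+1)^2}\le(1+C\epsilon)\frac{\sqrt{c_1c_3}}4(e_1+e_3)^2 .
\]
Combining the three events, we obtain
\begin{equation}\label{eq:final}
\R(\Gs)\le(1+C\epsilon)\frac{\sqrt{c_1c_3}}4\bigl(\|e_1\|_{L^2}+\|e_3\|_{L^2}\bigr)^2+C\epsilon^{-4}\bigl(\sqrt{c_1}\,\lambda^{-3/2}+n^{-5/4}\bigr).
\end{equation}
As $\sqrt{c_1}/\lambda=\log(e/c_1)/(n\sqrt{c_1})\ge1/n$, the choice $\epsilon=1/4$ completes part~(a).

In part~(b), $\lambda\to\infty$, so the last term in \eqref{eq:final} is $o(\sqrt{c_1}/\lambda)$ for fixed $\epsilon$. Also $\E e_3^2=o(1/\lambda)$, and $\E e_1^2\le\{\gamma c_2+o(1)\}/\lambda$ by Theorem~\ref{thm:variance}(b). Letting $\epsilon\to0$ after $n\to\infty$ proves the claim, because $\gamma/4=1/\sqrt{8\pi e}$.
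\end{proof}

\subsection{Proof of Theorem~\ref{thm:balanced}}\label{app:balanced}
Both lower bounds use the following \emph{coin problems}. The prompt $X$ has a symmetric distribution on $(-1,1)$. A completion is a pair $(y_1,y_2)\in\{-1,1\}\times\{0,1\}$ with reward $y_2$, and
\[
\pi_\theta(y_1,y_2\mid x)=\frac{e^{\theta y_1}\{1+xy_1(2y_2-1)\}}{4\cosh\theta}.
\]
At $\theta=0$ the score is $S=y_1$. Observing $(S,Z)$ is equivalent to observing $S$ and $W=S(2Z-1)$. The sign $S$ is uniform and independent of $(X,W)$, so we regard it as part of the pilot's randomisation. Given $X$, the variable $W$ is a $\pm1$ coin with mean $X$. We have $V(X)=1/2$ and $\bm g(X)=X/2$, so
\begin{equation}\label{eq:coin}
c_1=\E X^2/4,\qquad c_2=1/4-c_1,\qquad c_3=1/4+c_1 .
\end{equation}
Every coin problem belongs to $\mathcal P$. Given the randomisation, the pilot has finitely many possible transcripts. In each family below, their probabilities are positive polynomials in $c_1$, so the usual regularity conditions for Fisher information hold.

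\begin{alemma}[From information to excess MSE]\label{lem:vantrees}
Let $0<\epsilon\le1$, and consider such a family of coin problems indexed by $c_1\in[c,(1+\epsilon)c]$. If the Fisher information of the pilot for $c_1$ is at most $\bar{\mathcal I}$ throughout, then every estimator satisfies
\[
\sup_{c_1}\R(\widehat G)\ge\frac{\sqrt c}{8(1+\epsilon)^3(1+4c)^{3/2}\,(c^2\bar{\mathcal I}+4\pi^2\epsilon^{-2})}.
\]
In particular, for $\epsilon=1$ the supremum is at least $C^{-1}\min\{\sqrt c,\,1/(c^{3/2}\bar{\mathcal I})\}$.
\end{alemma}

\begin{proof}
By \eqref{eq:coin}, $G^*-1=y(c_1):=\{1+1/(4c_1)\}^{1/2}$. Projecting $\widehat G-1$ onto the range of $y$ does not increase the loss. We may thus assume that $\widehat G-1=y(\widehat c)$ with $\widehat c\in[c,(1+\epsilon)c]$. Then
\[
\Delta(\widehat G)=\frac{c_1\{y(\widehat c)-y(c_1)\}^2}{y(\widehat c)}
=\frac{(\widehat c-c_1)^2}{16c_1\widehat c^{\,2}\,y(\widehat c)\{y(\widehat c)+y(c_1)\}^2}
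\ge\frac{(\widehat c-c_1)^2}{8(1+\epsilon)^3(1+4c)^{3/2}c^{3/2}},
\]
where the inequality uses $y(\widehat c),y(c_1)\le y(c)$. The van Trees inequality \citep{gill} bounds the Bayes MSE of $\widehat c$ below by $1/(\bar{\mathcal I}+\mathcal I_0)$, for a smooth prior density that vanishes at the endpoints and has Fisher information $\mathcal I_0$. The squared-cosine density on our interval has $\mathcal I_0=4\pi^2/(\epsilon c)^2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Let $c\le1/64$ and $c_1\in[c,2c]$.

\smallskip\noindent\textbf{(i) Rare large deviations: $g^2c\ge1$.}
Let $X$ equal $1/2$ and $-1/2$ with probability $8c_1$ each, and zero otherwise. The pilot carries no more information than $X_1,\ldots,X_b$, which carry $16b/\{c_1(1-16c_1)\}\le32b/c$.

\smallskip\noindent\textbf{(ii) Frequent small deviations: $g^2c<1$.}
Let $X=\pm\sqrt y$ with equal probabilities, where $y=4c_1$. Then $gy\le8\sqrt c\le1$. Relative to fair coins, the density of one group is
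\[
p_y=\frac12\prod_{j\le g}(1+\sqrt y\,W_j)+\frac12\prod_{j\le g}(1-\sqrt y\,W_j)=\sum_{|J|\text{ even}}y^{|J|/2}\prod_{j\in J}W_j ,
\]
where $J$ ranges over subsets of $\{1,\ldots,g\}$. By the arithmetic--geometric mean inequality, $p_y\ge(1-y)^{g/2}\ge1/2$. The products over $J$ are orthonormal for fair coins. The information in one group for $y$ is therefore at most $2\sum_{k\ge1}\binom g{2k}k^2y^{2k-2}\le Cg^2$.

\smallskip
In both cases we may take $\bar{\mathcal I}=Cb/(c+g^{-2})$, and Lemma~\ref{lem:vantrees} gives the first inequality. The second follows from $(c+g^{-2})/b=(cg+1/g)/n\ge2\sqrt c/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use coin problems in which $c_1$ is spread evenly over many scales. For $0<\delta\le1/e$, put
\[
\ell=\log(e/\delta)\ge2,\qquad \Lambda(d\mu)=|\mu|^{-3}\mathbf 1(\delta\le|\mu|\le1)\,d\mu .
\]
The total mass is $|\Lambda|=\delta^{-2}-1$. For $0<a\le\delta^2\ell^{-6}$, let $X=\tanh\mu$, where $\mu$ has the law $a\Lambda$ plus an atom of mass $1-a|\Lambda|$ at zero. Define
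\[
F(x,t)=\int(e^{\mu x-\mu^2t/2}-1)\,\Lambda(d\mu),\qquad \Psi(y)=\frac{ay^2}{1+ay}\quad(y>-1/a).
\]
The function $\Psi$ is convex. For a standard Brownian motion $\mathcal B$, the process $1+aF(\mathcal B_t,t)$ is a mixture of likelihood ratios of the kind studied by \citet{robbins}. Lemma~\ref{lem:brownian} bounds the information that a stopping rule can extract from it, and Lemma~\ref{lem:info} transfers this bound to arbitrary pilots. The key function in the proof vanishes inside $|x|=\sqrt t$, the critical square-root boundary of \citet{shepp}.

\begin{alemma}[A stopping inequality]\label{lem:brownian}
Every stopping time $\tau$ of $\mathcal B$ with $\E\tau<\infty$ satisfies
\[
\E\,\Psi\{F(\mathcal B_\tau,\tau)\}\le(1/\gamma+C/\ell)\,\E\tau .
\]
\end{alemma}

\begin{proof}
\textbf{(i) A potential function.}
Let
\[
H(z)=2\int_0^\infty\{\sinh(\mu z)e^{-\mu^2/2}-\mu z\}\mu^{-3}\,d\mu .
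\]
Differentiating under the integral gives $H'''(z)=\sqrt{2\pi}\,e^{z^2/2}$. By a change of variable,
\begin{equation}\label{eq:H}
tH(x/\sqrt t)=2\int_0^\infty\{\sinh(\mu x)e^{-\mu^2t/2}-\mu x\}\mu^{-3}\,d\mu .
\end{equation}
The integrand is annihilated by $\partial_t+\frac12\partial_x^2$. Hence $H''-zH'+2H=0$, and differentiating gives $H'''-zH''+H'=0$. At $z=1$, these identities yield
\[
-2H(1)=H''(1)-H'(1)=H'''(1)=\sqrt{2\pi e}=2/\gamma .
\]
Define $\varphi(z)=0$ for $|z|\le1$ and
\[
\varphi(z)=H(|z|)+1/\gamma-\tfrac12H'(1)(z^2-1)\qquad\text{for }|z|>1 .
\]
Then $\varphi(1+)=\varphi'(1+)=0$, $\varphi''(1+)=2/\gamma$, and $\varphi'''=H'''>0$ on $(1,\infty)$. Thus $\varphi$ is nonnegative and has a locally Lipschitz derivative. For $z\ge2$, Taylor's formula gives
\[
\varphi(z)\ge\int_{z-1}^z\tfrac12(z-y)^2H'''(y)\,dy\ge\tfrac13e^{(z-1)^2/2}\ge C^{-1}(1+z^2)e^{z^2/4}.
\]
Put $w(x,t)=t\varphi(x/\sqrt t)$ for $t>0$, and $w(0,0)=0$. The last display says that
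\begin{equation}\label{eq:growth}
w(x,t)\ge C^{-1}(x^2+t)e^{x^2/(4t)}\qquad\text{if }x^2\ge4t .
\end{equation}

Off the curves $|x|=\sqrt t$, we have $(\partial_t+\frac12\partial_x^2)w=\gamma^{-1}\mathbf 1(|x|>\sqrt t)\le1/\gamma$. Since $w$ has locally Lipschitz first derivatives on $t>0$, its mollifications satisfy the same upper bound. Fix $t_0>0$, and apply It\^o's formula to these mollifications along $(\mathcal B_t,t+t_0)$, stopped at $\tau$ or on leaving a compact set. Remove the mollification, and then the localisation by Fatou's lemma. As $w(0,t_0)=0$, we get $\E w(\mathcal B_\tau,\tau+t_0)\le\E\tau/\gamma$. Letting $t_0\to0$ and using Fatou's lemma again gives
\begin{equation}\label{eq:super}
\E w(\mathcal B_\tau,\tau)\le\E\tau/\gamma .
\end{equation}

\noindent\textbf{(ii) Comparison of $F$ with $w$.}
We claim that, for $t>0$,
\begin{equation}\label{eq:Fbounds}
|F(x,t)|\le w(x,t)+C\ell(x^2+t),\qquad -\delta^{-2}\le F(x,t)\le\delta^{-2}e^{x^2/(2t)}.
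\end{equation}
The second pair of inequalities follows from $0\le e^{\mu x-\mu^2t/2}\le e^{x^2/(2t)}$. For the first inequality, we may take $x\ge0$ and write
\[
F(x,t)=2\int_\delta^1\{\cosh(\mu x)e^{-\mu^2t/2}-1\}\mu^{-3}\,d\mu .
\]
The term in braces is at least $-\mu^2t/2$, so $F\ge-\ell t$. For $y\ge0$, the inequality $e^{-y}\le1-y+y^2/2$ gives $\cosh y-1\le\sinh y-y+y^2/2$. Therefore
\begin{align*}
F(x,t)&\le2\int_0^\infty\{\sinh(\mu x)-\mu x\}e^{-\mu^2t/2}\mu^{-3}\,d\mu+\ell x^2\\
&=tH(x/\sqrt t)+x\sqrt{2\pi t}+\ell x^2,
\end{align*}
where the equality uses \eqref{eq:H} and $\int_0^\infty(1-e^{-\mu^2t/2})\mu^{-2}d\mu=\sqrt{\pi t/2}$. Since $H(|z|)\le\varphi(z)+C(1+z^2)$, the claim follows.

\smallskip\noindent\textbf{(iii) Conclusion.}
Note that $1+aF\ge1-\ell^{-6}\ge1/2$. If $F\le\ell^4\delta^{-2}$, then $a|F|\le\ell^{-2}$, and \eqref{eq:Fbounds} gives
\[
\Psi(F)\le2\ell^{-2}|F|\le w+C(x^2+t)/\ell .
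\]
If $F>\ell^4\delta^{-2}$, then \eqref{eq:Fbounds} gives $e^{x^2/(4t)}>\ell^2\ge4$, and in particular $x^2\ge4t$. By \eqref{eq:growth}, $x^2+t\le Cw/\ell^2$, so $\Psi(F)\le F\le(1+C/\ell)w$. In both cases,
\[
\Psi(F)\le(1+C/\ell)w+C(x^2+t)/\ell ,
\]
and this is trivial at $(x,t)=(0,0)$. The lemma follows from \eqref{eq:super} and $\E\mathcal B_\tau^2=\E\tau$.
\end{proof}

\begin{alemma}[Information in a sequential pilot]\label{lem:info}
For each $0<c\le c_*$, there is a family of coin problems indexed by $c_1\in(0,2c]$ in which every sequential pilot with budget $n$ has Fisher information
\[
\mathcal I(c_1)\le\frac{\{4+o(1)\}\,n}{\gamma\,c_1\log(1/c)}.
\]
The $o(1)$ term depends only on $c$, is bounded, and vanishes as $c\to0$.
\end{alemma}

\begin{proof}
Write $\E_a$ for expectation under the mixture with weight $a$, and $\E_0$ for expectation under fair coins.

\smallskip\noindent\textbf{(i) One prompt.}
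Let $T$ be a bounded stopping time for the coins $W_1,W_2,\ldots$ of one prompt. The likelihood ratio of the stopped sequence is $1+aF_T$, where
\[
F_T=\int\Bigl\{\prod_{j\le T}(1+W_j\tanh\mu)-1\Bigr\}\Lambda(d\mu).
\]
Under $\E_0$, realise the $W_j$ as the increments of $\mathcal B$ between the successive times at which it has moved by $\pm1$. The durations of these moves are i.i.d.\ and independent of the signs. They have mean one, and their Laplace transform at $\mu^2/2$ is $1/\cosh\mu$. Let $\tau$ be the time at which the $T$th move ends. It is a stopping time of $\mathcal B$ with $\E_0\tau=\E_0T$. Since $e^{\mu W_j}/\cosh\mu=1+W_j\tanh\mu$, we have $F_T=\E_0\{F(\mathcal B_\tau,\tau)\mid W_1,W_2,\ldots\}$. Jensen's inequality and Lemma~\ref{lem:brownian} give
\begin{equation}\label{eq:onecoin}
\E_a\Bigl(\frac{F_T}{1+aF_T}\Bigr)^2=\frac{\E_0\Psi(F_T)}a\le\frac{1+C/\ell}{\gamma a}\,\E_0T\le\frac{1+C/\ell}{\gamma a}\,\E_aT .
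\end{equation}
The last step enlarges $C$ and uses $\E_aT\ge(1-a|\Lambda|)\E_0T\ge(1-\ell^{-6})\E_0T$.

\smallskip\noindent\textbf{(ii) Many prompts.}
This step is a Fisher information version of the coin-by-coin decomposition of \citet{lee}. Generate in advance $n$ independent prompts, each with a row of $n$ coins. The pilot reads the first $T_i$ entries of row $i$, where $\sum_iT_i\le n$. Let $F_i$ be the value of $F_T$ for these entries. Given the randomisation, each possible transcript has probability $\prod_i2^{-T_i}(1+aF_i)$. Taking minus the second derivative of its logarithm shows that the information for $a$ is
\[
\sum_{i=1}^n\E_a\Bigl(\frac{F_i}{1+aF_i}\Bigr)^2 .
\]
Condition on the randomisation and on all complete rows other than row $i$. This leaves the law of row $i$ unchanged. It also makes $T_i$ a stopping time for that row, because the first $t$ entries now determine whether the pilot ever asks for entry $t+1$. Applying \eqref{eq:onecoin} conditionally and summing over $i$ bounds the information for $a$ by $(1+C/\ell)n/(\gamma a)$.

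\smallskip\noindent\textbf{(iii) Choice of scales.}
Take $\delta^2=c\log^6(1/c)$. By \eqref{eq:coin}, $c_1=aJ/4$, where, as $c\to0$,
\[
J=2\int_\delta^1\tanh^2(\mu)\,\mu^{-3}d\mu=2\log(1/\delta)+O(1)\sim\log(1/c).
\]
Also $\ell\sim\frac12\log(1/c)$, so $\delta^2\ell^{-6}\sim64c$. For small $c$, every $c_1\le2c$ thus corresponds to an admissible weight $a=4c_1/J$. Multiplying the information for $a$ by $(4/J)^2$ gives $\mathcal I(c_1)\le4(1+C/\ell)n/(\gamma c_1J)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\lambda=nc/\log(1/c)$. On $[c,2c]$, Lemma~\ref{lem:info} allows us to take $c^2\bar{\mathcal I}=\{4+o(1)\}\lambda/\gamma$ in Lemma~\ref{lem:vantrees}.

\smallskip\noindent\textbf{(a)} This is the case $\epsilon=1$ of that lemma.

\smallskip\noindent\textbf{(b)} Here $c\ge1/n$ eventually, so $\lambda\to\infty$. With $\epsilon=\lambda^{-1/4}$, we obtain a coin problem with $c_1\sim c$ on which
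\[
\R(\widehat G)\ge\{1-o(1)\}\frac{\gamma\sqrt c}{32\lambda}=\{1-o(1)\}\frac\gamma{32}\cdot\frac{\log(1/c_1)}{n\sqrt{c_1}} .
\]
By \eqref{eq:coin}, $c_2,c_3\to1/4$, so that $c_2\sqrt{c_3}/\sqrt{8\pi e}\to\gamma/32$.

\smallskip\noindent\textbf{(c)} Let $c^\circ=\log n/n$, and use the family of Lemma~\ref{lem:info} at level $c^\circ$. It satisfies $\mathcal I(c_1)\le C/(c_1c^\circ)$. For $0<\eta<1$ and $c\le\eta c^\circ$, the total variation distance between the laws of the pilot at $c_1=c$ and at $c_1=\eta c^\circ$ is at most
\[
\frac12\int_c^{\eta c^\circ}\sqrt{\mathcal I(y)}\,dy\le C\sqrt\eta .
\]
Fix a universal $\eta$ for which this is at most $1/4$. At $c_1=\eta c^\circ$, the assumed risk bound and \eqref{eq:risk} give $\E(\widehat G-1)\le(A+2)/(\eta\sqrt{c^\circ})$. By Markov's inequality, the event
\[
\widehat G-1\le\frac{2(A+2)}{\eta\sqrt{c^\circ}}
\]
has probability at least $1/2$ there, and hence at least $1/4$ at $c_1=c$. On this event, the loss at $c_1=c$ is at least $\eta\sqrt{c^\circ}/\{8(A+2)\}-2\sqrt c$. This proves the claim when $\sqrt c\le\eta\sqrt{c^\circ}/\{32(A+2)\}$. For the remaining $c\le c^\circ$, the claim follows from part~(a).
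\end{proof}

\end{document}
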